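# The price of certified robustness for arbitrary models and arbitrary verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a task has a small ReLU network that is robust to perturbations of size $R$. Does it also have a small model whose robustness can be proved? We answer this for all sound polynomial-time verifiers at once, allowing any architecture, unlimited training time, randomness, and a separate proof at every test point. Unless $\mathsf{coNP}\subseteq\mathsf{AM}$, which would collapse the polynomial hierarchy, there are such tasks in dimension $d$ on which no model of polynomial size is certified noticeably above chance at radius $R/d^{1/2-\varepsilon}$. This holds for both $\ell_2$ and $\ell_\infty$ perturbations, and for $\ell_p$ the exponent is $\max\{1/2,1/p\}$. The exponent is optimal, since randomized smoothing attains it. The assumption is necessary, since without it a single verifier certifies every robust network within a factor of two. The proof turns a Boolean formula into a linear code and a decoder that corrects $d^{1-\varepsilon}$ errors exactly when the formula is unsatisfiable.

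## 1 Introduction

A certificate of robustness is a proof that a prediction does not change in a ball around an input. Certificates have been built from global Lipschitz constants [1, 2], convex relaxations [3, 4], case analysis [5] and Gaussian noise [6]. Muthukumar and Sulam [7] sharpened the Lipschitz approach by discarding the neurons that remain inactive near the input. As with other scalable methods, their certified radius can be well below the radius at which attacks begin to succeed.

The hardness of verifying a given network [5, 8] does not explain such gaps. A designer can replace a network that is hard to verify with a larger one, or with a different architecture, trained to be certifiable. Barriers for particular relaxations [9, 10, 11] do not settle the matter either, because a better verifier may avoid them. The underlying question is the following.

> Is there an efficient verifier under which every task with a small robust network has a small certifiably robust model? If not, how much of the radius must be given up?

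We determine the unavoidable loss up to a factor $d^{\varepsilon}$, under a complexity assumption that is both necessary and sufficient.

### 1.1 Outline

Section 2 defines tasks and certifiers, and Section 3 summarizes the results. Section 4 derives the limits of certification from a theorem about codes, which is proved in Section 5. Two supporting proofs are in Appendix A.

### 1.2 Notation

We fix $p\in[1,\infty]$, rational or infinite, and put
$$\kappa=\max\{1/2,\,1/p\}.$$
Networks have rational weights and a scalar output, and $h$ predicts $\hat y(x)=\mathbf 1\{h(x)>0\}$. The *size* of an object is its bit length. The Hamming weight of a binary vector is $|x|$, and $[n]=\{1,\dots,n\}$.

A *list* on a finite set $\Omega$ is a subset $\nu\subseteq\Omega$, identified with $\sum_{A\in\nu}e_A\in\mathbb F_2^\Omega$. Its *pushforward* under a map $f$ is $f_*\nu=\sum_{A\in\nu}e_{f(A)}$, so equal images cancel in pairs. An element of $\nu$ is *isolated* under $f$ if no other element has the same image. The image of an isolated element belongs to $f_*\nu$.

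$\mathsf{AM}$ is the class of languages with constant-round public-coin interactive proofs [12]. If $\mathsf{coNP}\subseteq\mathsf{AM}$, the polynomial hierarchy collapses [13].

## 2 Robust Tasks and Certifiers

**Definition 1 (Robust task).** A robust task in dimension $d$ is a triple $(\mathcal D,h,R)$. Here $\mathcal D$ is a distribution on $\mathbb Q^d\times\{0,1\}$ given by a sampling circuit, $h$ is a ReLU network, and $R>0$ is rational. We require $\hat y(x+\delta)=y$ for all $(x,y)$ in the support of $\mathcal D$ and all $\|\delta\|_p\le R$. The task is *balanced* if both labels are equally likely.

A *package* is a string $\pi$ that specifies a dimension $d$, a rational radius $r_\pi>0$, and anything else the designer wishes to include, such as a model and dual multipliers. We write $|\pi|$ for its size.

**Definition 2 (Certifier).** A certifier is a polynomial-time algorithm $V(\pi,x,y,\omega,w)$, where the coins $\omega$ and the proof $w$ lie in $\{0,1\}^{|\pi|}$. Let
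$$\mathrm{val}(\pi,x,y)=\Pr_\omega\big[\,V\text{ accepts for some }w\,\big].$$
The certifier is *sound* if every package $\pi$ has an associated classifier $f_\pi:\mathbb R^d\to\{0,1\}$ such that
$$\mathrm{val}(\pi,x,y)>1/3\quad\Longrightarrow\quad f_\pi(x+\delta)=y\ \text{ for all }\|\delta\|_p\le r_\pi .$$
The *certified accuracy* of $\pi$ is $\Pr_{(x,y)\sim\mathcal D}[\mathrm{val}(\pi,x,y)\ge2/3]$.

A package can be padded, so its size accounts for the model, the proofs and the verification time together. The effort spent finding $\pi$ or $w$ is unrestricted, and $f_\pi$ need not be computable.

**Deterministic bounds.** Global and sparse local Lipschitz certificates, bound propagation and linear relaxations are certifiers that ignore $\omega$ and $w$.

**Proofs.** The string $w$ can be a dual solution of a semidefinite program, a branch-and-bound tree with cutting planes, or a derivation in any sound formal system.

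**Statistical tests.** Randomized smoothing uses $\omega$, and $f_\pi$ is the smoothed classifier.

**Definition 3 (Loss).** A certifier has loss $\lambda(d)$ if every robust task has a package with radius at least $R/\lambda(d)$, certified accuracy $1$, and size polynomial in the size of the task.

## 3 Contributions

Our main result, Theorem 1, gives one sequence of robust tasks that defeats every sound certifier. At radius $R/d^{\kappa-\varepsilon}$, no package of polynomial size does noticeably better than a constant prediction. The robust network is part of the task, so the obstruction is neither statistical nor a failure of optimization. A small certifiable model does not exist.

Corollary 3 turns this into a dichotomy. Loss $d^\kappa$ is always achievable up to a logarithm. Any polynomial improvement is equivalent to achieving loss $2$, and both are equivalent to $\mathsf{coNP}\subseteq\mathsf{AM}$. If the package must also be found efficiently and no proofs are supplied, the equivalent condition is $\mathsf{NP}\subseteq\mathsf{BPP}$.

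The technical contribution is Theorem 4, which places a formula in the geometry of the data. If the formula is satisfiable, every data point has a nearby data point with the opposite label. If it is unsatisfiable, an explicit network is robust at a far larger radius. Certificates for *any* accurate model therefore refute the formula.

## 4 Certified Robustness

### 4.1 Main Results

**Theorem 1.** *Let $0<\varepsilon<\kappa$ and assume $\mathsf{coNP}\not\subseteq\mathsf{AM}$. There are balanced robust tasks $(\mathcal D_j,h_j,R_j)$, with dimensions $d_j\to\infty$ and sizes $d_j^{O(1)}$, that have the following property. For every sound certifier, every $k$, and all large $j$, each package with*
$$|\pi|\le d_j^{\,k}\qquad\text{and}\qquad r_\pi\ge R_j/d_j^{\,\kappa-\varepsilon}$$
*has certified accuracy less than $\frac12+d_j^{-k}$ on $\mathcal D_j$.*

The next statement shows that neither the exponent nor the assumption can be improved. Its proof, in Appendix A.1, uses standard arguments.

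**Proposition 2.** *(a) Randomized smoothing is a sound certifier with loss $O(d^\kappa\sqrt{\log 2d})$. (b) If $\mathsf{coNP}\subseteq\mathsf{AM}$, some sound certifier has loss $2$.*

An *efficient defense* is a sound certifier that ignores $w$, together with a randomized polynomial-time algorithm that maps the task to the package of Definition 3 with probability at least $0.9$.

**Corollary 3.** *For $0<\varepsilon<\kappa$, the following are equivalent:*

1. *Some sound certifier has loss $O(d^{\kappa-\varepsilon})$.*
2. *Some sound certifier has loss $2$.*
3. *$\mathsf{coNP}\subseteq\mathsf{AM}$.*

*The same equivalence holds for efficient defenses, with $\mathsf{NP}\subseteq\mathsf{BPP}$ as the third statement.*

The lower bounds rest on the following reduction.

**Theorem 4.** *For every $0<\varepsilon<1$ there is a deterministic polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a linear code $\mathcal C\subseteq\mathbb F_2^d$, a linear form $b:\mathcal C\to\mathbb F_2$, and a Boolean circuit $D$, such that:*

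- *If $\varphi$ is satisfiable, some $x^\star\in\mathcal C$ has $b(x^\star)=1$ and $|x^\star|\le d^{\varepsilon}$.*
- *If $\varphi$ is unsatisfiable, then $D(x+e)=b(x)$ for all $x\in\mathcal C$ and all $|e|\le d^{1-\varepsilon}$.*

*The length $d$ is a power of two, and is at least the number of variables and the number of clauses.*

### 4.2 From Codes to Networks

**Lemma 5.** *For $0<\varepsilon<\kappa$, there is a polynomial-time algorithm that, given $\varphi$, either correctly declares it unsatisfiable or outputs a balanced distribution $\mathcal D$, a network $h$, and numbers $R,r_0$ with $R/r_0\ge d^{\kappa-\varepsilon}$. In the second case:*

- *If $\varphi$ is unsatisfiable, $(\mathcal D,h,R)$ is a robust task.*
- *If $\varphi$ is satisfiable, then $\Pr_{\mathcal D}[\mathrm{val}(\pi,x,y)>1/3]\le1/2$ for every sound certifier and every package with $r_\pi\ge r_0$.*

*Proof.* Apply Theorem 4 with $\gamma=\varepsilon/3$ in place of $\varepsilon$, padding $\varphi$ so that $d$ is large. If $b$ vanishes on $\mathcal C$, then $\varphi$ is unsatisfiable. Otherwise $b(x)$ is a uniform bit for uniform $x\in\mathcal C$. We regard codewords as points of $\{0,1\}^d$.

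We first turn $D$ into a network $g$ on real inputs. Divide $[1/4,3/4]$ into $3d$ equal intervals and build one branch for each. A branch applies to every coordinate the ramp that is $0$ to the left of its interval and $1$ to the right. It then simulates $D$ with the gates $1-u$ and $\max\{u+v-1,0\}$, and clips the result to $[0,1]$. Let $g$ be the average of the branches minus $1/2$.

Suppose $\varphi$ is unsatisfiable, $x\in\mathcal C$, and at most $d^{1-\gamma}$ coordinates of $\delta$ exceed $1/4$ in absolute value. At least $2d$ intervals contain no coordinate of $x+\delta$ in their interior. In those branches the ramps produce a Boolean vector within distance $d^{1-\gamma}$ of $x$, so the branch outputs $b(x)$. Hence $g$ predicts $b(x)$ at $x+\delta$.

*Case $p\le2$.* Let $\mathcal D$ be the law of $(x,b(x))$ and let $h=g$. In the unsatisfiable case, $h$ is robust at radius $d^{(1-\gamma)/p}/4$. Flipping at most $d^\gamma$ bits moves a point by at most $d^\gamma$.

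*Case $p>2$.* Let $U$ be the $d\times d$ Hadamard matrix with entries $\pm1$. Let $\mathcal D$ be the law of $(Ux,b(x))$ and let $h=g\circ U^{-1}$. Since
$$\|U^{-1}\delta\|_2=d^{-1/2}\|\delta\|_2\le d^{-1/p}\|\delta\|_p,$$
in the unsatisfiable case $h$ is robust at radius $d^{1/p+(1-\gamma)/2}/4$. Flipping at most $d^\gamma$ bits of $x$ moves $Ux$ by at most $d^{1/p+\gamma}$.

In both cases, round the robust radius down to an integer $R$ and the displacement bound up to an integer $r_0$. Then $R/r_0\ge d^{\kappa-2\gamma}/16\ge d^{\kappa-\varepsilon}$.

If $\varphi$ is satisfiable, adding $x^\star$ splits the equally likely data points into pairs with opposite labels at distance at most $r_0$. By soundness, at most one point in each pair has value above $1/3$. ∎

*Proof of Theorem 1.* Enumerate the sound certifiers as $V_1,V_2,\dots$; the enumeration need not be effective. Fix $j$. Call an unsatisfiable formula *$j$-hard* if Lemma 5 outputs a task on which none of $V_1,\dots,V_j$ has a package with size at most $d^j$, radius at least $r_0$, and certified accuracy at least $1/2+d^{-j}$.

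Suppose there are only finitely many $j$-hard formulas. We give a protocol for unsatisfiability. Arthur accepts those finitely many formulas, and any formula that Lemma 5 declares unsatisfiable. Otherwise:

1. Merlin sends $i\le j$ and a package with $|\pi|\le d^j$ and $r_\pi\ge r_0$.
2. Arthur draws $T=100d^{2j}$ samples from $\mathcal D$, and $O(\log T)$ independent coin strings for each sample.
3. Merlin sends a proof for each coin string. A sample *passes* if $V_i$ accepts for a majority of its coin strings. Arthur accepts if at least $(1+d^{-j})T/2$ samples pass.

Fix Merlin's first message. By Hoeffding's inequality, with probability at least $0.95$, every sample of value at least $2/3$ can be made to pass and no sample of value at most $1/3$ can.

If $\varphi$ is unsatisfiable and not $j$-hard, Merlin can choose a package for which samples of the first kind have probability at least $1/2+d^{-j}$. If $\varphi$ is satisfiable, Lemma 5 shows that samples of the second kind have probability at least $1/2$, whatever he chooses. A second application of Hoeffding's inequality bounds the total error by $0.1$. Thus $\mathsf{coNP}\subseteq\mathsf{AM}$, a contradiction.

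For each $j$ we can therefore choose a $j$-hard formula whose task has dimension $d_j\ge j$. These tasks have size polynomial in $d_j$, and $R_j/d_j^{\kappa-\varepsilon}\ge r_0$. The conclusion holds for $V_i$ and $k$ once $j\ge\max\{i,k\}$. ∎

*Proof of Corollary 3.* Theorem 1 with $\varepsilon/2$ gives $(1)\Rightarrow(3)$. Proposition 2(b) gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is immediate.

For an efficient defense, Arthur computes the package himself and needs no proofs. The protocol then becomes a randomized algorithm with error at most $0.2$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. The converse is in Appendix A.1. ∎

### 4.3 Discussion

**Comparison to Related Work.** Hardness results for verification and Lipschitz estimation [5, 8, 14] concern a prescribed network. Theorem 1 covers every model that fits the data. The convex barriers of [9, 10, 11], and size lower bounds for linear and semidefinite formulations such as [15], are unconditional but concern particular kinds of relaxation. By Corollary 3, a barrier for all certifiers cannot be proved without showing $\mathsf{coNP}\not\subseteq\mathsf{AM}$.

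Certifiable networks are universal approximators, both under interval bounds [16] and under spectral norm constraints [17, 18]. Wang et al. [19] showed that constructing interval-certified approximations is computationally hard. Theorem 1 shows that small certifiable models can fail to exist, under every verifier and with polynomial slack in the radius.

Bubeck et al. [20] and Degwekar et al. [21] constructed tasks whose robust classifiers are hard to learn or to evaluate, the latter using error-correcting codes. In our tasks the robust classifier is small and is given. The dimension barriers in [22, 23] apply to smoothing methods only. The threshold $\sqrt d$ parallels the Goldreich–Goldwasser protocol for lattice problems [24], which also works by adding noise.

## 5 Decodable Codes from Unsatisfiable Formulas

We prove Theorem 4 in three stages. We build a code whose light words are short lists of satisfying assignments. We then equip it with a decoder, and finally raise the decoding radius to nearly the block length.

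Let $\varphi$ have $m$ variables and at most $m$ clauses, where $m$ is large after padding. Fix a constant $k\ge2$, let $K$ be a power of two in $[m^k,2m^k]$, and put
$$\ell=10\log_2K,\qquad \Sigma=\mathbb F_2^\ell .$$
The aim of the first stage is to handle words of weight up to $K$, while encoding each assignment with weight $m^{c}$ for a constant $c$ that does not depend on $k$.

### 5.1 Lossless Hashing

A family of maps $(M_s)_{s\in[P]}$ is *$\delta$-lossless* if every set $S$ with $|S|\le2K$ satisfies $\mathbb E_s|M_s(S)|\ge(1-\delta)|S|$. Here $M_s(S)$ is the ordinary image.

**Lemma 6.** *Let $n\le K$ and $1/K\le\delta\le1/4$.*

*(a) In polynomial time one can construct a $\delta$-lossless family of linear maps $\mathbb F_2^n\to\mathbb F_2^{\ell-3}$ with $2\le P\le(n\ell/\delta)^{O(1)}$. The exponent is absolute.*

*(b) Let $S$ be a set of at most $2K$ tuples $(v_1,\dots,v_q,u)$. Under $(v_1,\dots,v_q,u)\mapsto(M_sv_1,\dots,M_sv_q,u)$, the expected number of non-isolated tuples is at most $2q\delta|S|$.*

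The proof is in Appendix A.2. We pad outputs with zeros to regard them as elements of $\Sigma$. Part (b) with $q=1$ gives
$$\sum_s|(M_s)_*\nu|\ge|\nu|\qquad\text{whenever }|\nu|\le2K. \tag{1}$$
In particular, a short list is determined by its hashed pushforwards.

### 5.2 Faithful Codes

**Definition 4 (Faithful code).** A faithful code for a finite set $\Omega$ is a binary linear code $\mathcal C$ with a map $\mathrm{Enc}:\Omega\to\mathcal C$ such that every $x\in\mathcal C$ with $|x|\le K$ can be written as
$$x=\sum_{A\in\nu}\mathrm{Enc}(A),\qquad |\nu|\le|x| .$$
Its *cost* is $\max_A|\mathrm{Enc}(A)|$. It *reads* $f:\Omega\to\Sigma$ if it comes with a linear map, called a readout, that sends $\mathrm{Enc}(A)$ to $e_{f(A)}$ for every $A$.

To construct such a code means to output its parity checks and readout matrices. We begin with short strings.

**Lemma 7.** *Let $n\le\ell^{O(1)}$, and let $\mathcal F$ be a family of $\ell^{O(1)}$ linear maps $\mathbb F_2^n\to\Sigma$. In time $2^{O(\ell)}$ one can construct a faithful code for $\mathbb F_2^n$ that reads all of $\mathcal F$ and has cost $2^{O(\log^2\ell)}$.*

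*Proof.* Add a $1/4$-lossless family to $\mathcal F$. Put $\Gamma=\mathcal F\times\Sigma$ and $H(A)=\sum_{f\in\mathcal F}e_{(f,fA)}$. By (1),
$$\Big|\sum_{A\in\nu}H(A)\Big|\ge|\nu|\qquad\text{for }|\nu|\le K. \tag{2}$$
Thus any $K$ of the vectors $H(A)$ are linearly independent. Also fix a $1/4$-lossless family $g_s:\Gamma\times\Sigma\to\Sigma$, $s\in[P]$, using a binary encoding of the domain.

Split $[n]$ repeatedly into halves. For each resulting interval $I$, regard $\mathbb F_2^I$ as a subspace of $\mathbb F_2^n$. We construct a faithful code $\mathcal C_I$ for $\mathbb F_2^I\times\Sigma$, with a linear map $N_I$ satisfying
$$N_I\,\mathrm{Enc}_I(A,z)=H(A)\otimes e_z .$$
If $|I|=1$, use the full space with $\mathrm{Enc}_I(A,z)=e_{(A,z)}$.

*Construction.* Let $I$ have halves $I_0,I_1$. A word of $\mathcal C_I$ consists of a list $J$ on $\Gamma\times\Gamma\times\Sigma$ and words $y_s\in\mathcal C_{I_0}$, $y'_s\in\mathcal C_{I_1}$ for $s\in[P]$, subject to
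$$N_{I_0}y_s=\sum_{(\alpha,\beta,z)\in J}e_\alpha\otimes e_{g_s(\beta,z)},\qquad 
N_{I_1}y'_s=\sum_{(\alpha,\beta,z)\in J}e_\beta\otimes e_{g_s(\alpha,z)}. \tag{3}$$
The encoding of $(A_0+A_1,z)$ has
$$J=H(A_0)\otimes H(A_1)\otimes e_z,\qquad y_s=\sum_{\beta\in H(A_1)}\mathrm{Enc}_{I_0}(A_0,g_s(\beta,z)),$$
with $y'_s$ defined symmetrically. It satisfies (3). The map $N_I$ depends only on $J$. It sends the entry $((f,v),(f',v'),z)$ to $e_{(f,v+v')}\otimes e_z$ if $f=f'$, and to zero otherwise.

*Faithfulness.* Take a word of weight at most $K$. By induction, each $y_s$ is a sum of at most $|y_s|$ encodings. Let $L_0$ be the set of strings $A_0$ occurring in these sums, so $|L_0|\le K$. Let $U_0$ be the span of $\{H(A_0):A_0\in L_0\}$. Define $L_1$ and $U_1$ from the $y'_s$ in the same way.

Write $J=\sum_\xi J_\xi\otimes e_\xi$ with $\xi=(\beta,z)$. At most $K$ of the slices $J_\xi$ are nonzero. By (3),
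$$\sum_{\xi:\,g_s(\xi)=z'}J_\xi\in U_0\qquad\text{for all }s,z'.$$
For any linear form $\psi$ vanishing on $U_0$, the list $\{\xi:\psi(J_\xi)=1\}$ thus has empty pushforward under every $g_s$. By (1) it is empty. Hence every $J_\xi$ lies in $U_0$.

Together with the symmetric argument, this gives $J\in U_0\otimes U_1\otimes\mathbb F_2^\Sigma$. So
$$J=\sum_{(A_0,A_1,z)\in\nu}H(A_0)\otimes H(A_1)\otimes e_z$$
for some $\nu\subseteq L_0\times L_1\times\Sigma$. Applying (2) in the second factor and then in the first gives $|\nu|\le|J|$.

Subtract the encodings of the elements of $\nu$ from the word. Now $J=0$, and each $y_s$ is a combination of encodings $\mathrm{Enc}_{I_0}(A_0,z')$ with $A_0\in L_0$. Its image under $N_{I_0}$ is zero by (3). The vectors $H(A_0)\otimes e_{z'}$ are independent, so $y_s=0$. Likewise $y'_s=0$. This proves faithfulness.

*Conclusion.* At $I=[n]$, also require that $N_Ix$ vanish on all coordinates with $z\ne0$. By (2), the list of a light word then contains only pairs $(A,0)$. Restricting $N_I$ gives the readouts. There are $O(\log\ell)$ levels. Each multiplies the cost and the number of component codes by $\ell^{O(1)}$, and each $J$ occupies $|\mathcal F|^22^{3\ell}$ coordinates. ∎

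For strings of length $m$, repeated halving would have superpolynomial cost. The next step instead reduces the length to roughly its square root.

Let $a\ge\ell$, and let $(M_s)_{s\in[P]}$ be a $\delta$-lossless family of linear maps $\mathbb F_2^a\to\Sigma$ with $\delta=1/(80a\ell)$. Fix subspaces $W_i\subseteq\mathbb F_2^a$ and linear maps $f_i:W_i\to\Sigma$ for $i\in[a]$. We consider $a\times a$ matrices $A$ with rows $A_i\in W_i$, and write $A^+$ for the matrix with rows $(A_i,f_iA_i)$.

For a matrix $Z$ with $a+\ell$ columns, let $Z\langle s\rangle$ be obtained by replacing each row $(v,u)$ with $(M_sv,u)$. This operation commutes with left multiplication by $M_t$. The *views* of $A$ are
$$A^+\langle s\rangle\quad(s\in[P]),\qquad (M_tA^+,A_i)\quad(t\in[P],\ i\in[a]).$$
Lists $\mathcal Y_s$ on $\mathbb F_2^{a\times2\ell}$ and $\mathcal X_{t,i}$ on $\mathbb F_2^{\ell\times(a+\ell)}\times W_i$ are *consistent* if:

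- **(C1)** The pushforward $\mathcal X_t$ of $\mathcal X_{t,i}$ under $(X,v)\mapsto X$ does not depend on $i$.
- **(C2)** For all $s,t,i$, the pushforward of $\mathcal X_{t,i}$ under $(X,v)\mapsto(X\langle s\rangle,(M_sv,f_iv))$ equals the pushforward of $\mathcal Y_s$ under $Y\mapsto(M_tY,Y_i)$.

These conditions are linear, and the views of a single matrix satisfy them.

**Lemma 8.** *Consistent lists of total size at most $K$ are the pushforwards, under the view maps, of one list $\nu$ of matrices with $|\nu|\le\sum_s|\mathcal Y_s|$.*

*Proof.* First consider any consistent lists, each of size at most $2K$. Put $\mu=\mathbb E_s|\mathcal Y_s|$ and $\eta=4\ell\delta=1/(20a)$. Lemma 6(b) bounds by $\eta$ the expected fraction of non-isolated elements in three cases:

- $\mathcal X_{t,i}$ under its map in (C2), for random $s$;
- $\mathcal X_t$ under $X\mapsto X\langle s\rangle$, for random $s$;
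- $\mathcal Y_s$ under $Y\mapsto M_tY$, for random $t$.

The first case and (C2) give $(1-\eta)|\mathcal X_{t,i}|\le\mu$. Therefore
$$|\mathcal X_t|\le|\mathcal X_{t,i}|\le2\mu. \tag{4}$$
In particular, all the lists are empty if $\mu=0$.

Suppose $\mu>0$. We claim that some matrix $A$ satisfies $A^+\langle s\rangle\in\mathcal Y_s$ for more than half of the seeds $s$.

Fix $t$ for which the number of elements of $\mathcal Y_s$ not isolated under $M_t$ is at most $\eta\mu$, on average over $s$. By (C2), $(M_t)_*\mathcal Y_s$ is a pushforward of $\mathcal X_t$. Hence $|\mathcal X_t|\ge(1-\eta)\mu>\mu/2$.

For each $X\in\mathcal X_t$ and each $i$, use (C1) to choose $v_i(X)$ with $(X,v_i(X))\in\mathcal X_{t,i}$. Call $X$ *good for $s$* if:

1. for every $i$, the pair $(X,v_i(X))$ is isolated in $\mathcal X_{t,i}$ under the map in (C2);
2. $X$ is isolated in $\mathcal X_t$ under $X\mapsto X\langle s\rangle$;
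3. at most one $Y\in\mathcal Y_s$ has $M_tY=X\langle s\rangle$.

By (4), on average at most $2a\eta\mu$ elements $X$ fail the first condition and at most $2\eta\mu$ fail the second. Elements that satisfy the second but fail the third correspond to disjoint sets of non-isolated elements of $\mathcal Y_s$, so on average there are at most $\eta\mu$ of them. The total is at most $(2a+3)\eta\mu\le\mu/4$. Thus some $X$ is good for more than half of the seeds.

Let $A$ have rows $v_i(X)$, and let $X$ be good for $s$. By the first condition and (C2), for every $i$ there is $Y\in\mathcal Y_s$ with
$$M_tY=X\langle s\rangle,\qquad Y_i=(M_sA_i,f_iA_i).$$
By the third condition it is the same $Y$ for every $i$. So $Y=A^+\langle s\rangle$, which proves the claim.

Adding the views of $A$ to all the lists preserves consistency and strictly decreases $\sum_s|\mathcal Y_s|$. Starting from total size at most $K$, this can be repeated at most $K$ times, so no list ever exceeds size $2K$. The process ends with all lists empty. Let $\nu$ be the sum of $e_A$ over the matrices used. ∎

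**Proposition 9.** *Let $\mathcal F$ be a nonempty family of polynomially many linear maps $\mathbb F_2^m\to\Sigma$. In polynomial time one can construct a faithful code for $\mathbb F_2^m$ that reads all of $\mathcal F$ and has cost at most $|\mathcal F|m^{c}$, where $c$ is absolute.*

*Proof.* We recurse on the string length $n$, using Lemma 7 once $n\le(6\ell)^4$.

For larger $n$, put $a=\lceil\sqrt n\rceil$ and write a string as an $a\times a$ matrix padded with zeros. Let $W_i$ be the space of possible $i$th rows. Each $f\in\mathcal F$ has the form $f(A)=\sum_if_iA_i$, and so defines a system of views as above. Every view lies in a vector space whose dimension is between $\sqrt n$ and $3a\ell\le n^{3/4}$.

For each $f$ and each view, take a faithful code for that vector space. We want the lists represented by their words to satisfy (C1), (C2), and one more condition:

- **(C3)** For consecutive maps $f,f'$ in an ordering of $\mathcal F$, the lists $\mathcal Y^f_s$ and $\mathcal Y^{f'}_s$ have the same pushforward to the first $\ell$ columns.

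Each of these conditions equates two pushforwards under linear maps, say $\psi$ and $\psi'$. To enforce it, take a $1/4$-lossless family $(M'_j)$ on their common target. Have the two codes read $M'_j\psi$ and $M'_j\psi'$, and require equal readouts for all $j$.

The new code is the direct sum of the component codes, subject to these linear equations. The encoding of $A$ concatenates the encodings of its views. To read $f$, apply to the code for $\mathcal Y_1^f$ the readout of the linear map that sums the last $\ell$ columns over all rows.

A word $x$ of weight at most $K$ represents lists of total size at most $|x|$. By (1) they satisfy (C1)–(C3). For each $f$, Lemma 8 gives a list $\nu_f$ that produces all the lists belonging to $f$, with $|\nu_f|\le|x|$. By (C3), $\nu_f+\nu_{f'}$ has empty pushforward under every map $A\mapsto AM_s^{\mathsf T}$. Since $2a\delta<1$, Lemma 6(b) shows that it is empty. All the $\nu_f$ therefore coincide, and $x$ is the sum of the encodings of this common list.

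For some absolute $c_1$, one step creates at most $|\mathcal F|n^{c_1}$ component codes, each of which reads at most $n^{c_1}$ maps. Along any branch of the recursion the lengths are at most $m,m^{3/4},m^{9/16},\dots$. Summing this geometric series of exponents shows that Lemma 7 is called at most $|\mathcal F|m^{8c_1}$ times.

The parent of each such call has length at most $(6\ell)^8$, so the call involves $\ell^{O(1)}$ maps. It has cost $2^{O(\log^2\ell)}\le m$ for large $m$, and takes time $2^{O(\ell)}=m^{O(k)}$. ∎

### 5.3 Adding a Decoder

**Proposition 10.** *In polynomial time one can construct a linear code $\mathcal C_1$, a linear form $b_1$ on it, and a circuit $D_1$ with the following properties, where $c_2$ is absolute.*

- *If $\varphi$ is satisfiable, some $x\in\mathcal C_1$ has $b_1(x)=1$ and $|x|\le m^{c_2}$.*
- *Otherwise $D_1(x+e)=b_1(x)$ for all $x\in\mathcal C_1$ and all $|e|\le K/2$.*

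*Proof.* Take a $1/4$-lossless family $M_s:\mathbb F_2^m\to\mathbb F_2^{\ell-3}$. Apply Proposition 9 to the maps $A\mapsto(M_sA,A_Q)$, where $Q$ is a clause and $A_Q$ gives the values of its three variables. Require each readout to vanish at the entries whose last three bits violate $Q$. Call the resulting code $\mathcal C_0$, and let $b_0(x)$ be the sum of the coordinates of one fixed readout.

The encoding of a satisfying assignment lies in $\mathcal C_0$ and has $b_0=1$. Its weight is at most $\tau=m^{O(1)}$, with an absolute exponent.

Conversely, suppose $x\in\mathcal C_0$ has $|x|\le K$ and $b_0(x)=1$. It encodes a list $\nu$ of odd size. For each clause, the sublist that violates it has empty pushforward under every $M_s$, so it is empty by (1). Hence $\varphi$ is satisfiable.

Form a matrix whose rows are the parity checks of $\mathcal C_0$, followed by a row computing $b_0$. Let $v_1,\dots,v_n$ be its columns and let $\mathbf t=(0,\dots,0,1)^{\mathsf T}$. If $\varphi$ is satisfiable, $\mathbf t$ is a sum of at most $\tau$ columns. If it is not, $\mathbf t$ lies outside the span of any $K$ columns.

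Let $u_1,\dots,u_{n_1}$ enumerate all the vectors $v_i$ and all the sums $v_i+v_{i'}$ with $i<i'$. Define
$$S(x)=\sum_jx_j\,u_ju_j^{\mathsf T},\qquad \mathcal C_1=\big\{x:S(x)\in\{0,\mathbf t\mathbf t^{\mathsf T}\}\big\},$$
and define $b_1$ by $S(x)=b_1(x)\,\mathbf t\mathbf t^{\mathsf T}$. On input $z$, the decoder outputs $1$ exactly when $\mathbf t$ lies in the column space of $S(z)$. Gaussian elimination decides this.

If $\varphi$ is satisfiable, expand $\mathbf t\mathbf t^{\mathsf T}$ using
$$v_iv_{i'}^{\mathsf T}+v_{i'}v_i^{\mathsf T}=(v_i+v_{i'})(v_i+v_{i'})^{\mathsf T}+v_iv_i^{\mathsf T}+v_{i'}v_{i'}^{\mathsf T}.$$
This gives a word with $b_1=1$ and weight at most $\tau^2$.

If $\varphi$ is unsatisfiable and $|e|\le K/2$, the space $W=\mathrm{span}\{u_j:e_j=1\}$ does not contain $\mathbf t$. When $b_1(x)=0$, the column space of $S(x+e)=S(e)$ lies in $W$, and the decoder outputs $0$. When $b_1(x)=1$, choose $\zeta$ orthogonal to $W$ with $\mathbf t^{\mathsf T}\zeta=1$. Then $S(x+e)\zeta=\mathbf t$, and the decoder outputs $1$. ∎

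### 5.4 Raising the Decoding Radius

The radius $K/2$ is large compared with $m^{c_2}$, but small compared with the length $n_1$. We remove this defect by stacking copies of $\mathcal C_1$, so that each layer protects parity checks of the preceding one.

We use the following theorem of Guruswami, Umans and Vadhan [25]. For fixed $\alpha,\delta>0$ and any $s\le n$, there is an explicit bipartite graph with $n$ left vertices, left degree $\Delta=(\log n)^{O(1)}$, and at most $\Delta^2s^{1+\alpha}$ right vertices, in which every left set $S$ with $|S|\le s$ has at least $(1-\delta)\Delta|S|$ neighbors.

*Proof of Theorem 4.* Choose $k\ge(4c_2+4)/\varepsilon$ and apply Proposition 10. Then choose a constant $L\ge2$ such that $B=K^{L-1}$ satisfies $n_1\le B^{\varepsilon/4}$.

Take the expander with $B^2$ left vertices, $s=5B$, $\alpha=\varepsilon/4$ and $\delta=1/16$. Let $N$ be its number of right vertices. For large $m$ we have $\Delta\le m$ and $B\le N\le B^{1+\varepsilon/2}$. Keep $Nn_1$ of the left vertices, and let $G:\mathbb F_2^{Nn_1}\to\mathbb F_2^N$ be the adjacency matrix.

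*The code.* For $x\in\mathcal C_1^N$, let $\beta(x)\in\mathbb F_2^N$ list the values of $b_1$ on the $N$ blocks. Define
$$\mathcal C=\big\{(x_1,\dots,x_L)\in(\mathcal C_1^N)^L:\ \beta(x_{j+1})=Gx_j\ \text{ for }j<L\big\},\qquad b(x)=\beta(x_1)_1 .$$
Pad with zeros so that the length $d$ is a power of two. For large $m$, we have $m\le B\le d\le B^{1+\varepsilon}$, and hence $B\ge d^{1-\varepsilon}$.

*Satisfiable formulas.* Place the light word of Proposition 10 in the first block of $x_1$. Place it in those blocks of $x_{j+1}$ where $Gx_j$ is nonzero, and set all other blocks to zero. The resulting codeword has $b=1$, and its weight is at most
$$L(m^{c_2}\Delta)^L\le m^{(c_2+2)L}\le B^\varepsilon\le d^\varepsilon,$$
where we used $B\ge m^{kL/2}$.

*Unsatisfiable formulas.* Let $(z_1,\dots,z_L)$ differ from a codeword in at most $B$ places. Applying $D_1$ to each block of $z_L$ estimates $\beta(x_L)$ with at most $2B/K$ errors.

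Suppose we have an estimate $\hat\beta$ of $\beta(x_{j+1})=Gx_j$ with $F\le B$ errors. Call a right vertex *violated* if $Gz_j+\hat\beta$ is nonzero there. While some coordinate of $z_j$ has at least $3\Delta/4$ violated neighbors, flip it.

Initially at most $(\Delta+1)B$ vertices are violated, and each flip lowers this number by at least $\Delta/2$. So there are at most $4B$ flips, and the final error $e'=z_j+x_j$ has weight at most $5B$. By expansion, at least $7\Delta|e'|/8$ right vertices have exactly one neighbor in $e'$. All but at most $F$ of them are violated. Since no further flip is possible,
$$\tfrac78\Delta|e'|-F\le\tfrac34\Delta|e'| .$$
Thus $|e'|\le8F$. Applying $D_1$ to each block now estimates $\beta(x_j)$ with at most $16F/K$ errors.

Proceeding from layer $L$ to layer $1$, we estimate $\beta(x_1)$ with at most $B(16/K)^L=16^L/K<1$ errors. This recovers $b(x)$. The procedure runs in polynomial time on every input, since each flip lowers the number of violated vertices. Let $D$ be a circuit that simulates it. ∎

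**Comparison to Related Work.** Representing assignments by tables with parity constraints goes back to Arora, Babai, Stern and Sweedyk [26]. Umans [27] used dispersers to ensure that a small set encodes few witnesses. Lemma 7 has the shape of a Merkle tree. Lemma 8 is in the spirit of tensor-code testing [28] and list agreement [29], and its recursive use resembles proof composition [30]. The decoder of Proposition 10 follows the idea of error-correcting pairs [31], and Section 5.4 adapts Spielman's error-reduction codes [32].

Theorem 4 implies that the nearest codeword problem is NP-hard to approximate within $d^{1-2\varepsilon}$. The classical bounds [26, 33] are subpolynomial. We recall announcements of polynomial factors in 2026, beginning with work of OpenAI based on Reed–Solomon moments. We have not checked those papers, do not use them, and claim no priority for this consequence. A gap in distance alone would not give Theorem 1, because the small robust network comes from the decoder.

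## 6 Conclusions

Unless the polynomial hierarchy collapses, a task can have a small robust network and yet have no small model that is provably robust at a comparable radius. The worst-case ratio between the two radii has exponent exactly $\max\{1/2,1/p\}$, whatever the architecture, training procedure or verifier.

Our tasks are artificial, and the degree of the polynomial bounding their size grows as $\varepsilon$ decreases. The results do not show that certification fails on natural data. They do show that any general guarantee improving polynomially on randomized smoothing must assume more about the task than the existence of a small robust network. The stable sparsity patterns of [7] are one such assumption, and it remains open which assumptions of this kind hold in practice.

## A Missing Proofs

### A.1 Proof for Proposition 2

In both parts, the certifier rejects if the package is too short to supply the coins and proofs it needs. Polynomial padding avoids this on the support of a given task.

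(a) The package contains $h$ and a rational $\sigma>0$. Let $g(z)$ be the prediction of $h$ after rounding $z$ to $\sigma\mathbb Z^d$. Let $f_\pi(x)$ be the more likely value of $g(x+\sigma Z)$, where $Z$ is standard Gaussian.

By [6], if $\Pr[g(x+\sigma Z)=y]$ exceeds $\Pr[Z_1\le1]\approx0.841$, then $f_\pi=y$ on the Euclidean ball of radius $\sigma$ around $x$. The certifier checks that
$$r_\pi\big\lceil d^{\max\{0,\,1/2-1/p\}}\big\rceil\le\sigma,$$
so that this ball contains the required $\ell_p$ ball. It estimates the probability to within $0.02$ with confidence $0.9$, and accepts if the estimate is at least $0.9$. The rounded Gaussian vector can be sampled to any fixed total variation accuracy in polynomial time. This certifier is sound.

With probability at least $0.95$, the rounded noisy point lies within $\ell_p$ distance $O(\sigma d^{1/p}\sqrt{\log2d})$ of $x$. Choose $\sigma$ to be a small constant multiple of $R/(d^{1/p}\sqrt{\log 2d})$. Every point in the support is then certified, with the stated loss.

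(b) Fix a polynomial-time approximation of the $\ell_p$ norm within a factor $1.1$. Let $\mathcal L$ consist of the tuples $(h,x,y,r)$ for which some rational $z$, of bit length at most a suitable fixed polynomial, has $\hat y(z)\ne y$ and approximate distance at most $1.5r$ from $x$. Then $\mathcal L\in\mathsf{NP}$. If $h$ predicts $y$ throughout the ball of radius $2r$, the tuple is not in $\mathcal L$.

Conversely, suppose that a real $z_0$ within distance $r$ of $x$ has $\hat y(z_0)\ne y$. Consider the activation pattern of $z_0$, the sign condition on its output, and a cell containing it in the grid $x+\frac r{10d}\mathbb Z^d$. These define a feasible system of rational linear inequalities of polynomial size, one of which may be strict. Such a system has a rational solution of polynomial size. That solution is within distance $1.1r$ of $x$, so the tuple is in $\mathcal L$.

If $\mathsf{coNP}\subseteq\mathsf{AM}$, the complement of $\mathcal L$ has a two-message public-coin proof [12]. Run it with a package containing $h$ and the radius $R/2$, and take $f_\pi=\hat y$. This is a sound certifier with loss $2$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $\mathcal L$ can be decided without proofs, which gives the efficient defense in Corollary 3. ∎

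### A.2 Proof for Lemma 6

(a) We use [25, Theorem 3.3]. Let $E$ be irreducible of degree $n$ over a field $\mathbb F_Q$. For a polynomial $v$ of degree less than $n$ and $s\in\mathbb F_Q$, define
$$M_sv=\big((v^{\theta^i}\bmod E)(s)\big)_{0\le i<r}.$$
The theorem states that every set $S$ of at most $\theta^r$ such polynomials satisfies
$$\sum_s|M_s(S)|\ge\big(Q-(n-1)(\theta-1)r\big)|S| .$$

Let $\theta$ be the least power of two with $\theta\ge n\log_2(2K)/\delta$. Put $Q=\theta^2$ and $r=\lceil\log_\theta2K\rceil$, and restrict to polynomials with binary coefficients. Since $nr/\theta\le\delta$, the family is $\delta$-lossless. It is $\mathbb F_2$-linear because $\theta$ is a power of the characteristic, as observed in [34].

There are $Q=(n\ell/\delta)^{O(1)}$ seeds. Since $\theta\le2K^3$, the number of output bits is
$$2r\log_2\theta\le2\log_2(2K)+2\log_2\theta\le8\log_2K+4\le\ell-3 .$$
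The polynomial $E$ can be found deterministically in polynomial time [35].

(b) Fix one of the $q$ positions. Order the distinct values occurring there by their frequencies $n_1\ge n_2\ge\cdots$. Let $c_j$ be the probability over $s$ that value $j$ collides with an earlier value. Losslessness, applied to the first $i$ values, gives $\sum_{j\le i}c_j\le\delta i$. Summation by parts then gives $\sum_jn_jc_j\le\delta|S|$.

Mark a tuple if, in some position, its value collides with an earlier one. The expected number of marked tuples is at most $q\delta|S|$. Distinct unmarked tuples have distinct images. In any fiber with at least two tuples, at least half are therefore marked. So the number of non-isolated tuples is at most twice the number of marked tuples. ∎
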